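# Shifted Schur Measures with Growing Order of Multicriticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest parts of a strict partition under the minimal $p$-multicritical shifted Schur measure, when the order $p$ tends to infinity together with the position $L$ of the edge of the limit shape. If $p/L^2\to0$, the rescaled parts beyond the edge converge to two independent copies of a determinantal process built from the Gamma function. If $L/\sqrt p$ has a finite limit, then $\lambda_1/L$ has a continuous limit law on $(1,\infty)$. The diagonal blocks of the Pfaffian are negligible for the law of $\lambda_1$ if and only if $p/L^2\to0$. We also prove that the rescaled higher-order Tracy–Widom distributions $F_p(ps)$ converge as $p\to\infty$, and that $F_p(s)\sim\kappa(s)p^{-1/18}$ for each fixed $s$.

## 1. Introduction

A *strict partition* is a finite sequence of integers $\lambda_1>\lambda_2>\cdots>0$. The *shifted Schur measure* of Tracy and Widom [TW], an analogue of Okounkov's Schur measure [Ok], gives it the probability
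$$\mathbb P(\lambda)=\frac1Z P_\lambda(t)Q_\lambda(t),\qquad Z=\exp\sum_{n\text{ odd}}2nt_n^2 .$$
Here $P_\lambda,Q_\lambda$ are Schur's $P$- and $Q$-functions, and the Miwa variables $t=(t_1,t_3,\dots)$ are real. In the first examples studied [TW, Ma], the largest part has GUE Tracy–Widom fluctuations, as it does for the Plancherel measure [BDJ].

Tuning the parameters produces other edge laws. For each even $p$ there is a *higher-order Tracy–Widom distribution* $F_p$, found for trapped fermions by Le Doussal, Majumdar and Schehr [LMS] and related to the Painlevé II hierarchy in [LMS, CCG]. Betea, Bouttier and Walsh [BBW] and Kimura and Zahabi [KZ] obtained it from *multicritical* Schur measures. Aida and Kimura [AK] obtained it from multicritical shifted Schur measures. Their correlation functions are Pfaffians whose diagonal blocks vanish at the edge, leaving a determinant of the $p$-Airy kernel.

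All these theorems keep $p$ fixed. However, Aida and Kimura define a canonical *minimal* measure for every $p$, and they plot its densities up to $p=20$ [AK, Figure 3]. These densities flatten towards a step of height $1/2$. This suggests the following question. *How multicritical can the measure be before the transition from a Pfaffian to a determinant fails, and what replaces $F_p$ as the order grows?*

We know of no limit theorem for these measures at growing order. The closest work is that of De Bruyne, Dean, Le Doussal, Majumdar and Schehr [DB] on fermions in a hard box, formally the case $p=\infty$ of [LMS]. They computed the momentum kernel and found outliers far beyond the edge. Kimura and Zahabi [KZ] commented on the order of the phase transition at $p=\infty$. Claeys and Olver [CO] gave numerical evidence for a large order limit of a different family of edge laws.

#### Summary of results

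Let $p\ge2$ be even, and put $r=p-1$ and $W=\int_0^{\pi/2}\sin^r u\,du$. The minimal $p$-multicritical measure $\mathbb P_{p,L}$, with edge at $L>0$, is defined by
$$D(\theta):=4\sum_{n\text{ odd}}nt_n\cos n\theta=\frac LW\int_\theta^{\pi/2}\sin^r u\,du.\tag{1.1}$$

Our limits are indexed by $\tau\in[0,\infty]$. With $\xi$ a standard Gaussian variable, set
$$\Psi_\infty(v)=e^v,\qquad \Psi_\tau(v)=\mathbb E|v-\tau\xi|\quad(\tau<\infty),\qquad A_\tau(x)=\frac1{2\pi}\int_{\mathbb R}e^{-i\Psi_\tau(v)-ixv}\,dv .$$
Put $b=0$ if $\tau=\infty$ and $b=1$ otherwise. The distribution $A_\tau$ is a smooth function on $(b,\infty)$. In the two extreme cases it equals
$$A_\infty(x)=\frac{\Gamma(-ix)e^{-\pi x/2}}{2\pi},\qquad A_0(x)=\frac{i}{\pi(x^2-1)}$$
there. Define the kernels
$$\mathcal N_\tau(x,y)=\int_0^\infty A_\tau(x+z)\overline{A_\tau(y+z)}\,dz,\qquad \mathcal B_\tau(x,y)=\begin{cases}0&\tau=\infty,\\ \mathcal N_\tau(x,-y)&\tau<\infty.\end{cases}$$
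Appendix A gives their meaning as operators. For $s>b$, let
$$G_\tau(s)=\big|\det(1-\mathcal N_\tau-\mathcal B_\tau)_{L^2(s,\infty)}\big|^2,\qquad G^\circ_\tau(s)=\det(1-\mathcal N_\tau)^2_{L^2(s,\infty)},$$
and let both functions vanish for $s\le b$.

Our first result gives the law of the largest part in every regime.

**Theorem 1.1** (Theorem 3.1 and Corollary 4.2). Let $p,L\to\infty$ with $L/\sqrt p\to\tau$.

(i) If $\tau=\infty$, let $\sigma>0$ solve
$$\sigma^2\left(1+\sigma^2/r^2\right)^{r/2}=L/W.\tag{1.2}$$
Then $\mathbb P_{p,L}(\lambda_1\le L+\sigma s)\to G_\infty(s)$ for all $s\in\mathbb R$.

(ii) If $\tau<\infty$, then $\mathbb P_{p,L}(\lambda_1\le Ls)\to G_\tau(s)$ for all $s\in\mathbb R$.

Each $G_\tau$ is a continuous distribution function.

In case (ii), the largest part lies at a random macroscopic distance beyond the limit shape.

Let $\Delta(n)$ be the Fredholm determinant obtained from $\mathbb P_{p,L}(\lambda_1\le n)$ by deleting the diagonal blocks of the Pfaffians; see (2.2). Our second result answers the question above.

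**Theorem 1.2** (Theorem 4.1 and Corollary 4.2). As $p,L\to\infty$,
$$\sup_{n\ge0}\big|\mathbb P_{p,L}(\lambda_1\le n)-\Delta(n)\big|\to0\quad\text{if and only if}\quad p/L^2\to0 .$$
Moreover, there are positive constants $C_\tau$ such that, as $\delta\downarrow0$,
$$G_\infty(\delta)\sim C_\infty\delta^{1/18},\qquad G_\tau(1+\delta)\sim C_\tau\delta^{\gamma}\quad(\tau<\infty).$$
Here, with $\varrho$ the real root of $\varrho^3=\varrho+1$,
$$\gamma=\frac1{4\pi^2}\left(\arccos^2\frac{\varrho-1}2-3\log^2\varrho\right)=0.04418\ldots\tag{1.3}$$

Since $\mathbb E|\lambda|\sim L^2/4$, the transition persists until the order becomes comparable with the number of boxes. From that point on, the diagonal blocks change even the exponent of the lower tail.

Our third result concerns the distributions $F_p$ themselves.

**Theorem 1.3** (Theorem 5.1). For every $s\in\mathbb R$, as $p\to\infty$ through even integers,
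$$F_p(ps)\to G_\infty(s),\qquad p^{1/18}F_p(s)\to\kappa(s)\in(0,\infty).$$

We do not evaluate $C_\tau$ or $\kappa(s)$ in closed form.

#### Organisation of the paper

Section 2 recalls the Pfaffian formula and rewrites it in terms of operators. Section 3 establishes the edge scaling limits. Section 4 computes the tails and deduces the threshold. Section 5 treats $F_p$. Appendix A collects the properties of $A_\tau$ and the trace estimates used throughout.

## 2. Minimal Multicritical Measures and Their Correlation Kernel

The minimal measure of [AK, Section 4] has $t_n=0$ for $n>r$, and $D'$ vanishes to order $r$ at $0$. As only odd harmonics occur, it does so at $\pi$ as well. Hence $D'$ is a multiple of $\sin^r\theta$, which gives (1.1). In the notation of [AK], $L=a/\varepsilon^{p+1}$ with $a=pW$.

As $p\to\infty$ we have $W\sim\sqrt{\pi/(2p)}$ and $D(\theta)/L\to\operatorname{sgn}\cos\theta$. Thus
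$$\mathbb E|\lambda|=\sum 2n^2t_n^2=\frac1{4\pi}\int_0^\pi D^2\,d\theta\sim \frac{L^2}4 .$$

Define the phase $\Phi$ and the wave function $J$ by
$$\Phi(\theta)=4\sum_{n\text{ odd}}t_n\sin n\theta,\qquad e^{i\Phi(\theta)}=\sum_{m\in\mathbb Z}J(m)e^{im\theta}.$$
Then $\Phi'=D$. The numbers $J(m)$ are real, decay faster than exponentially, and satisfy $J(-m)=(-1)^mJ(m)$. Put
$$K(m,n)=\tfrac12J(m)J(n)+\sum_{k\ge1}(-1)^kJ(m+k)J(n-k).$$

**Theorem 2.1** ([Ma, WL]; see [AK, Theorem 3.1]). For a finite set $S\subset\mathbb Z_{>0}$,
$$\mathbb P(S\subset\lambda)=\operatorname{Pf}\left[\begin{pmatrix}K(m,n)&(-1)^nK(m,-n)\\-(-1)^mK(n,-m)&(-1)^{m+n}K(-m,-n)\end{pmatrix}\right]_{m,n\in S}.$$

This is the matrix of [AK] after an even permutation of its indices. The entries containing $K(m,n)$ and $K(-m,-n)$ form its *diagonal blocks*.

We use three real symmetric operators on $\ell^2(\mathbb Z)$:
$$U(m,k)=J(m+k),\qquad (Rf)(m)=(-1)^mf(-m),\qquad w=\tfrac12\mathbf 1_{\{0\}}+\mathbf 1_{\mathbb Z_{>0}}.$$
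The operator $U$ is orthogonal because $|e^{i\Phi}|=1$. Let $N=UwU$ and $B=NR$, so that $0\le N\le1$.

**Lemma 2.2.** Let $f:\mathbb Z\to[0,1]$ vanish on $\mathbb Z_{\le0}$, and let $\Pi$ be multiplication by $\sqrt f$. Then
$$\mathbb E\prod_i\big(1-f(\lambda_i)\big)=\det\big(1-\Pi(N+B)\Pi\big).\tag{2.1}$$
Moreover, $B(m,n)=-B(n,m)$ for $m,n>0$.

*Proof.* The parity of $J$ gives
$$K(m,n)=B(m,n),\qquad (-1)^nK(m,-n)=N(m,n),\qquad (-1)^{m+n}K(-m,-n)=K(n,m).$$
Orthogonality of $U$ gives $K(m,n)+K(n,m)=(-1)^n\delta_{m,-n}$. The $2\times2$ matrices in Theorem 2.1 are therefore $\left(\begin{smallmatrix}B&N\\-N&-B\end{smallmatrix}\right)$.

Congruence by the rotation $\frac1{\sqrt2}\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ turns them into $\left(\begin{smallmatrix}0&N+B\\B-N&0\end{smallmatrix}\right)$. Hence $\mathbb P(S\subset\lambda)=\det(N+B)_S$. This proves (2.1) for finitely supported $f$. The general case follows because $\mathbf 1_{\mathbb Z_{>0}}Uw$ is trace class. ∎

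This rotation is the standard one for real quadratic fermion systems [LSM]. For the shifted Plancherel measure, Petrov [Pe] even found a symmetric determinantal kernel. The content of the transition in [AK] is thus that $B$ can be dropped. Dropping it replaces $\mathbb P(\lambda_1\le x)$ by
$$\Delta(x)=\det(1-N)_{\ell^2(\mathbb Z\cap(x,\infty))},\qquad x\ge0.\tag{2.2}$$

## 3. Edge Scaling Limit at Growing Order

Throughout this section, $p,L\to\infty$ and $L/\sqrt p\to\tau\in[0,\infty]$. We choose a centre $c$, a scale $\sigma$ and an angle $\theta_*\in(0,\pi/2]$ as follows.

- If $\tau=\infty$, then $c=L$, the scale $\sigma$ solves (1.2), and $\cot\theta_*=\sigma/r$.
- If $\tau<\infty$, then $c=0$, $\sigma=L$ and $\theta_*=\pi/2$.

In both cases $c+\sigma b=L$. We write $\mathcal K_\tau=\mathcal N_\tau+\mathcal B_\tau$.

**Theorem 3.1.** Let $s>b$. Let $\phi:\mathbb R\to[0,1]$ be piecewise continuous and vanish on $(-\infty,s]$. Then
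$$\mathbb E_{p,L}\prod_i\left(1-\phi\Big(\frac{\lambda_i-c}\sigma\Big)\right)\longrightarrow\left|\det\big(1-\sqrt\phi\,\mathcal K_\tau\sqrt\phi\big)\right|^2 .$$
In particular, $\mathbb P_{p,L}(\lambda_1\le c+\sigma s)\to G_\tau(s)$. Moreover, $\Delta(c+\sigma s)\to G_\tau^\circ(s)$.

**Remark 3.2.** For $\tau=\infty$, the limit on $(0,\infty)$ is the union of two independent determinantal processes with kernel $\mathcal N_\infty$. They come from the two angles $\pm\theta_*$. Walsh [Wa] found a similar factorisation at fixed order for split Fermi seas.

**Example 3.3.** Let $\tau=\infty$. Taking logarithms in (1.2) gives $\sigma\sim pL^{1/(p+1)}$ when $p=o(\log L)$, and $\sigma\sim\sqrt{p\log(L^2/p)}$ when $\log L=o(p)$.

### Asymptotics of the Wave Function

On the interval $I=(-\sigma\theta_*,\sigma(\pi-\theta_*))$, define $\psi$ by
$$\Phi(\theta_*+v/\sigma)=\alpha+cv/\sigma-\psi(v),\tag{3.1}$$
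where the real constant $\alpha$ is chosen below. By (1.1),
$$\psi''(v)=\frac{L}{W\sigma^2}\sin^r(\theta_*+v/\sigma).$$
This function is positive and log-concave on $I$, and vanishes at both ends.

**Lemma 3.4.** We have $\sigma\sin\theta_*\to\infty$ and, for suitable $\alpha$, $\psi\to\Psi_\tau$ locally uniformly. If $\tau=\infty$, then $\psi'(I)=(0,2L/\sigma)$, $L/\sigma\to\infty$ and $\psi''\le1+\psi'$. If $\tau<\infty$, then $\psi'(I)=(-1,1)$.

*Proof.* The ranges of $\psi'$ follow from $\sigma\psi'=c-D$. By convexity, pointwise convergence of $\psi$ suffices.

*Case 1: $\tau=\infty$.* Equation (1.2) gives $(\sigma^2/r)e^{\sigma^2/(2r)}\ge L/(Wr)\to\infty$, so $\sigma^2/r\to\infty$. Hence
$$\frac r{\sigma^2\sin^2\theta_*}=\frac r{\sigma^2}+\frac1r\to0 .$$
In particular $\sigma\sin\theta_*\to\infty$, and $\sin(\theta_*+v/\sigma)/\sin\theta_*\to1$ locally uniformly.

The function $\ell=\log\psi''$ satisfies $\ell(0)=0$ and $\ell'(0)=1$, by the choice of $\sigma$ and $\theta_*$. Also
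$$\ell''(v)=-\frac r{\sigma^2\sin^2(\theta_*+v/\sigma)}\to0$$
locally uniformly. Thus $\psi''\le e^v$ and $\psi''\to e^v$.

Take $\alpha=L\theta_*$, so that $\psi$ and $\psi'$ vanish at the left end of $I$. Dominated convergence gives $\psi'\to e^v$ and $\psi\to e^v$. In particular $2L/\sigma=\sup\psi'\to\infty$.

For $v\le0$ we have $\psi''\le1$. For $v\ge0$ we have $\psi'''\le\psi''$, and integration gives $\psi''\le1+\psi'$.

*Case 2: $\tau<\infty$.* Here $\sigma\sin\theta_*=L$. Let $Y$ have density $\psi''/2$, and choose $\alpha$ so that $\psi(v)=\mathbb E|v-Y|$. The density of $\sqrt p\,Y/L$ is $\cos^r(u/\sqrt p)/(2W\sqrt p)$ on $|u|<\pi\sqrt p/2$. It is bounded by $Ce^{-u^2/4}$ and converges to the standard Gaussian density. Hence $\psi\to\Psi_\tau$. ∎

**Lemma 3.5.** For integers $m>L$,
$$\sigma J(m)=2\operatorname{Re}\left[e^{i\alpha-im\theta_*}\tilde A\Big(\frac{m-c}\sigma\Big)\right],\qquad \tilde A(x)=\frac i{2\pi}\int_Ie^{-i\psi-ixv}\frac{\psi''\,dv}{(\psi'+x)^2}.\tag{3.2}$$
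Moreover, $\tilde A\to A_\tau$ locally uniformly on $(b,\infty)$. For $s>b$, we have $|\tilde A(x)|\le C_s(1+x)^{-2}$ on $[s,\infty)$, uniformly in $p$ and $L$.

*Proof.* Since $m>\max D$, integration by parts on the circle gives
$$J(m)=\frac i{2\pi}\int_{-\pi}^\pi e^{i\Phi-im\theta}\frac{-D'}{(m-D)^2}\,d\theta .$$
The contributions of the two half-circles are complex conjugates. Substituting (3.1) gives (3.2).

Let $v(y)$ be the inverse function of $\psi'$. Then
$$\tilde A(x)=\frac i{2\pi}\int_{\psi'(I)}e^{-i\psi(v(y))-ixv(y)}\frac{dy}{(y+x)^2}.\tag{3.3}$$
The point $v(y)$ minimises the convex function $\psi(v)-yv$. It therefore converges to the unique minimiser of $\Psi_\tau(v)-yv$. By dominated convergence, $\tilde A$ converges locally uniformly.

To identify the limit, note that $\frac1{2\pi}\int_Ie^{-i\psi-ixv}dv\to A_\tau$ as distributions. This integral differs from $\tilde A(x)$ by the boundary terms $\frac i{2\pi}[e^{-i\psi-ixv}/(\psi'+x)]_{\partial I}$. They tend to zero as distributions on $(b,\infty)$, because the ends of $I$ tend to $\pm\infty$.

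If $\tau<\infty$, then (3.3) gives $|\tilde A(x)|\le1/(\pi(x^2-1))$.

If $\tau=\infty$, put $u=\psi''/(\psi'+x)^3$. A second integration by parts gives $|\tilde A|\le\frac1{2\pi}\int_I|u'|$. As a function of $y=\psi'$, the numerator $\psi''$ is concave, since its derivative $(\log\psi'')'$ decreases. The denominator is convex in $y$. Hence the superlevel sets of $u$ are intervals, and $\int_I|u'|=2\sup u$. By Lemma 3.4,
$$|\tilde A(x)|\le\frac1\pi\sup_{y\ge0}\frac{1+y}{(y+x)^3}\le\frac{1+1/x}{\pi x^2}.\qquad∎$$

### Convergence of the Operators

The kernel $B$ also involves values of $J$ inside the bulk, where Lemma 3.5 does not apply. We control them by strong convergence of operators.

Define a contraction $E:L^2(\mathbb R)\to\ell^2(\mathbb Z)$ by
$$(Ef)(m)=e^{-im\theta_*}\sqrt\sigma\int_{(m-c)/\sigma}^{(m+1-c)/\sigma}f(x)\,dx .$$
Let $E_0$ be the same operator with $c=0$. A bar denotes complex conjugation of the kernel, and $2\operatorname{Re}X=X+\bar X$.

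Let $\chi$ be multiplication by $\sqrt\phi$, and let $\Pi$ be multiplication by $\sqrt{\phi((m-c)/\sigma)}$. We use the operators $\mathcal U$ and $\mathcal R$ of Appendix A, with $\mathcal R=0$ if $\tau=\infty$.

**Lemma 3.6.**

(a) $E^*E\to1$ and $E^*\bar E\to0$ weakly, and likewise for $E_0$.

(b) $U\bar E_0-e^{i\alpha}E\,\mathcal U\to0$ strongly.

(c) $\Pi E-E\chi\to0$ and $\Pi RE-E\chi\mathcal R\to0$ strongly.

*Proof.* The operators are uniformly bounded. It therefore suffices to test them on $f(z)=\int\hat f(v)e^{izv}dv$ with $\hat f\in C_c^\infty(\mathbb R\setminus\{0\})$. Then $f$ and $\mathcal Uf$ are Schwartz functions. For such functions, cell averages may be replaced by point values, with an error $o(1)$ in $\ell^2$.

(a) The first limit is the convergence of Riemann sums. In the second, the summand carries a factor $e^{2im\theta_*}$, and summation by parts gives the bound $O(1/(\sigma\sin\theta_*))$.

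(b) Put $x=(m-c)/\sigma$. By (3.1),
$$\sigma^{-1/2}\sum_kJ(m+k)e^{ik\theta_*}f(k/\sigma)=e^{i\alpha-im\theta_*}\sigma^{-1/2}\int\hat f(v)e^{-i\psi(v)-ixv}dv .$$
By Parseval's identity, replacing $\psi$ by $\Psi_\tau$ costs $\sqrt{2\pi}\,\|\hat f(e^{-i\psi}-e^{-i\Psi_\tau})\|$ in $\ell^2$. This tends to zero.

(c) The first limit holds because $\phi$ is continuous almost everywhere. If $\tau<\infty$, then $c=0$ and $(-1)^me^{im\theta_*}=e^{-im\theta_*}$, so $RE-E\mathcal R\to0$ strongly. If $\tau=\infty$, then $\|\Pi REf\|\le\|f\|_{L^2(-\infty,-L/\sigma)}\to0$. ∎

Part (c) explains the threshold. The diagonal blocks survive when the reflected edge $-L$ stays within $O(\sigma)$ of the edge $L$.

*Proof of Theorem 3.1.* Write $X\approx Y$ if $\|X-Y\|_2\to0$. Put $T=\Pi Uw$ and $\mathcal T=\chi\,\mathcal U\mathbf 1_{(0,\infty)}$.

By (3.2), $T=2\operatorname{Re}(e^{i\alpha}E\tilde{\mathcal T}\bar E_0^*)$. Here the kernel of $\tilde{\mathcal T}$ is the step function with value
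$$\sqrt{\phi((m-c)/\sigma)}\;\tilde A\big((m+k-c)/\sigma\big)\,w(k)$$
on the cell indexed by $(m,k)$. By Lemma 3.5, this kernel converges almost everywhere to that of $\mathcal T$. It is bounded by $C(1+x+z)^{-2}\mathbf 1_{x>s,\,z>0}$. Therefore
$$T\approx2\operatorname{Re}\big(e^{i\alpha}E\mathcal T\bar E_0^*\big).\tag{3.4}$$
The same holds for $\Pi Uw^{1/2}$, since the value $w(0)$ plays no role.

The operator in (2.1) is $M=TU(1+R)\Pi$. Insert (3.4) into $M^*=\Pi(1+R)UT^*$. As $\mathcal T^*$ is a fixed Hilbert–Schmidt operator, Lemma 3.6(b) and (c) give
$$M^*\approx2\operatorname{Re}\big(E\chi(1+\mathcal R)\,\mathcal U\mathcal T^*E^*\big).$$
Since $\mathcal U\mathcal T^*=\mathcal N_\tau\chi$, this says that
$$M\approx E\mathcal LE^*+\bar E\bar{\mathcal L}\bar E^*,\qquad \mathcal L=\chi\mathcal K_\tau\chi .$$

Approximate $\mathcal L$ in Hilbert–Schmidt norm by operators of finite rank. For each of these, the determinant and trace on the right depend continuously on finitely many inner products, whose limits are given by Lemma 3.6(a). Hence
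$$\det{}_2(1-M)\to\det{}_2(1-\mathcal L\oplus\bar{\mathcal L})=|\det{}_2(1-\mathcal L)|^2 .$$

The same approximation in (3.4), together with $B(m,m)=0$ for $m>0$, gives
$$\operatorname{tr}M=\|\Pi Uw^{1/2}\|_2^2\to2\|\mathcal T\|_2^2=2\operatorname{Re}\operatorname{tr}\mathcal L .$$
The last equality holds because $\chi\mathcal B_\tau\chi$ is skew-adjoint. The two limits imply $\det(1-M)\to|\det(1-\mathcal L)|^2$.

Taking $\phi=\mathbf 1_{(s,\infty)}$ gives the statement about $\lambda_1$. Omitting $R$ and $\mathcal R$ throughout gives the statement about $\Delta$. ∎

## 4. Tail Analysis and the Threshold

**Theorem 4.1.** For each $\tau\in[0,\infty]$ there are constants $C_\tau,C_\tau^\circ>0$ such that, as $\delta\downarrow0$,
$$G^\circ_\tau(b+\delta)\sim C_\tau^\circ\delta^{1/18},\qquad G_\tau(b+\delta)\sim\begin{cases}C_\infty\delta^{1/18}&\tau=\infty,\\C_\tau\delta^\gamma&\tau<\infty,\end{cases}$$
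where $\gamma$ is given by (1.3).

**Corollary 4.2.** Each $G_\tau$ is a continuous distribution function. In the setting of Section 3, $(\lambda_1-c)/\sigma$ converges in law to $G_\tau$. Along any sequence with $p,L\to\infty$, we have $\sup_n|\mathbb P_{p,L}(\lambda_1\le n)-\Delta(n)|\to0$ if and only if $p/L^2\to0$.

*Proof.* By Appendix A, $G_\tau$ is continuous on $(b,\infty)$ and tends to $1$ at infinity. By Theorem 4.1, it tends to $0$ at $b$. The first two assertions now follow from Theorem 3.1 and monotonicity.

The function $\Delta$ is non-decreasing with values in $[0,1]$, since $0\le N\le1$. If $p/L^2\to0$, both rescaled functions converge to $G_\infty=G_\infty^\circ$. The convergence is uniform by monotonicity and continuity.

Otherwise, some subsequence has $L/\sqrt p\to\tau<\infty$. Along it the limits are $G_\tau$ and $G_\tau^\circ$, which differ because $\gamma\ne1/18$. ∎

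**Remark 4.3.** The symmetric minimal multicritical Schur measure of [BBW, Definition 6], scaled to have edge $L$, has the same wave function $J$. The law of its largest part is (2.2) with $w(0)=1$, so its limit is $G_\tau^\circ$. Thus, at growing order, the Schur and shifted Schur measures share their edge law exactly when $p/L^2\to0$.

To prove Theorem 4.1, we isolate the scale-invariant part of the kernel at the edge. Power laws for Hankel determinants with discontinuous symbols were obtained by Fedele and Gebert [FG], and Otte [Ot] treated the Hilbert matrix by comparison with the Carleman operator. We use the same kind of comparison, with an additional term coming from $\mathcal B_\tau$.

We identify $L^2(b,\infty)$ with $L^2(0,\infty)$ by translation, and write $\mathcal K$ for the compression of $\mathcal K_\tau$ to this space. Let $H$ be the operator on $L^2(0,\infty)$ with kernel $A_\tau(b+x+z)$. It is a contraction, and $\mathcal N_\tau$ compresses to $HH^*$.

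**Lemma 4.4.** If $\|H^*f\|=\|f\|$, then $f=0$. Consequently, $1-HH^*$ and $1-\mathcal K^*$ are injective.

*Proof.* Put $h=H^*f$, and extend $f$ and $h$ by zero to $\mathbb R$. Since $\mathcal U$ is unitary, equality of the norms forces $\mathcal Uh=f(\cdot-b)$. In particular $f=Hh$.

We have $A_\tau(x)=O(x^{-2})$ at $+\infty$. The Cauchy–Schwarz inequality gives $f,h=O(x^{-3/2})$, so both functions are integrable. Using $f=Hh$ and $h=H^*f$ again gives $f,h=O(x^{-2})$. Thus $xf,xh\in L^2$. Now
$$h(x)=\int\hat h(v)e^{ixv}dv,\qquad f(x)=\int\hat h(v)e^{-i(\Psi_\tau(v)+bv)}e^{-ixv}dv,$$
and both amplitudes have derivatives in $L^2$. In Plancherel's formula for the sum of the first moments, the terms containing $\hat h'$ cancel. This leaves
$$\int_0^\infty x\big(|f|^2+|h|^2\big)dx=-2\pi\int(\Psi_\tau'+b)|\hat h|^2dv\le0 ,$$
because $\Psi_\tau'\ge-b$. Hence $f=0$.

The last assertion follows from $\operatorname{Re}\langle f,\mathcal K^*f\rangle=\|H^*f\|^2$. ∎

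*Proof of Theorem 4.1.* We proceed in three steps.

*Step 1: the singular part.* Let $\mathcal C$ and $\mathcal S$ be the operators on $L^2(0,\infty)$ with kernels
$$\mathcal C(x,z)=\frac1{2\pi(x+z)},\qquad \mathcal S(x,z)=\frac i{2\pi(x-z+i0)}.$$
The unitary map $f\mapsto e^{u/2}f(e^u)$ turns them into convolutions on $\mathbb R$. With $k$ the Fourier variable and $y=e^{2\pi k}$, their symbols are, respectively,
$$\frac1{2\cosh\pi k}=\frac{\sqrt y}{1+y},\qquad \frac{1+\tanh\pi k}2=\frac y{1+y}.$$

Put $\mathcal P=\mathbf 1_{(0,1)}$, and write $\equiv$ for equality modulo trace class. By (A.4), a convolution with Schwartz symbol commutes with $\mathcal P$ modulo trace class. This applies to $\mathcal C$ and to $\mathcal{SC}$.

By (A.1) and (A.2), the function $A_\tau(b+x)-i/(2\pi x)$ is smooth on $[0,\infty)$ and lies in $L^2$ together with its derivative. So $(H-i\mathcal C)\mathcal P$ is trace class by (A.3). Also $H(1-\mathcal P)$ is trace class by (A.4). Therefore
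$$H\equiv i\mathcal{CP},\qquad HH^*\equiv\mathcal P\mathcal C^2\mathcal P.\tag{4.1}$$

Let $\tau<\infty$. Since $A_\tau$ is even, $\mathcal B_\tau^*=\mathcal R\mathcal N_\tau$ compresses to $VH^*$, where $V$ has kernel $A_\tau(1+x-z)$. By (A.2), the kernel of $(V-\mathcal S)\mathcal P$ is
$$a_\tau(1+x-z)-\frac i{2\pi(2+x-z)},\qquad 0<z<1 .$$
This operator is trace class by (A.3). Hence
$$VH^*\equiv-i\mathcal{SPC}\equiv-i\mathcal{PSCP}.$$

Thus $HH^*$ and $\mathcal K^*$ both have the form $\mathcal{PMP}+\mathcal X$, with $\mathcal X$ trace class and $\mathcal M$ a convolution in the variable $u$. The symbol of $\mathcal M$ is
$$\mu^\circ=\frac y{(1+y)^2}\quad\text{for }HH^*,\qquad \mu=\frac{y(1-i\sqrt y)}{(1+y)^2}\quad\text{for }\mathcal K^*\text{ with }\tau<\infty .$$
Both symbols are Schwartz functions of $k$, of modulus less than $1/2$.

*Step 2: removing the remainder.* Let a subscript $\delta$ denote compression to $(\delta,\infty)$. As $\delta\downarrow0$, we have $\mathcal X_\delta\to\mathcal X$ in trace norm, and $(1-(\mathcal{PMP})_\delta)^{-1}$ converges strongly. Hence
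$$\frac{\det(1-(\mathcal{PMP}+\mathcal X)_\delta)}{\det(1-(\mathcal{PMP})_\delta)}\to\det\big(1-(1-\mathcal{PMP})^{-1}\mathcal X\big).$$
The limit is non-zero by Lemma 4.4.

The denominator is the determinant of a convolution restricted to an interval of length $\Lambda=\log(1/\delta)$. We apply the Kac–Akhiezer theorem [BS, Chapter 10]. For a Schwartz symbol $\nu$ with $\sup|\nu|<1$, it states that this determinant is asymptotic to a non-zero constant times $\exp\big(\frac\Lambda{2\pi}\int\log(1-\nu)\,dk\big)$.

Taking squared moduli gives the claimed power laws, with exponent
$$-\frac1{4\pi^2}\int_0^\infty\log|1-\nu|^2\,\frac{dy}y,\qquad \nu=\mu^\circ\text{ or }\mu.\tag{4.2}$$

*Step 3: the exponents.* If $\zeta_j\notin(-\infty,0]$ and $\sum_j\log\zeta_j=0$, then
$$\int_0^\infty\sum_j\log\frac{y+\zeta_j}{y+1}\,\frac{dy}y=\frac12\sum_j\log^2\zeta_j.\tag{4.3}$$
Indeed, after replacing $\zeta_j$ by $\zeta_j^{\,t}$, the derivative of the left-hand side in $t\in[0,1]$ is $t\sum_j\log^2\zeta_j$.

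A direct calculation gives
$$|1-\mu^\circ|^2=\frac{(y^2+y+1)^2}{(1+y)^4},\qquad |1-\mu|^2=\frac{y^3+2y^2+y+1}{(1+y)^3}.$$
In the first case the $\zeta_j$ are $e^{\pm i\pi/3}$, each taken twice, and (4.2) equals $1/18$.

In the second case the $\zeta_j$ are the squares of the roots of $x^3-x-1$. They are $\varrho^2$ and $\varrho^{-1}e^{\pm i\vartheta}$. Their sum is $2$, so $\cos\vartheta=(\varrho-1)/2$. Then (4.3) equals $3\log^2\varrho-\vartheta^2$, and (4.2) equals $\gamma$. ∎

By (4.1), the contraction $HH^*$ has essential norm at most $1/4$. Lemma 4.4 therefore also gives
$$\|H\|<1.\tag{4.4}$$

### Upper tails

**Proposition 4.5.** As $s\to\infty$,
$$1-G_\infty(s)\sim\frac{e^{-2\pi s}}{4\pi^3s},\qquad 1-G_0(s)\sim\frac7{24\pi^2s^2}.$$

*Proof.* With all operators compressed to $(s,\infty)$, expansion of the determinant gives
$$\log G_\tau(s)=-2\operatorname{tr}\mathcal N_\tau-\|\mathcal N_\tau\|_2^2+\|\mathcal B_\tau\|_2^2+O(\|\mathcal K_\tau\|_2^3).$$
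Here $\operatorname{tr}\mathcal N_\tau=\int_s^\infty(x-s)|A_\tau(x)|^2dx$. The first claim follows from $|A_\infty(x)|^2=1/(2\pi x(e^{2\pi x}-1))$.

For $\tau=0$, dilate the variables by $s$. The multiplier defining $\mathcal U$ becomes $e^{-i|v|/s}$, so $\mathcal U\to\mathcal R$ strongly. The operator $s\mathbf 1_{(1,\infty)}\mathcal U\mathbf 1_{(0,\infty)}$ converges in Hilbert–Schmidt norm to the kernel $i/(\pi(x+z)^2)$.

Integrate the squared modulus of this kernel over $(1,\infty)\times(0,\infty)$ and over $(1,\infty)^2$. This gives $s^2\operatorname{tr}\mathcal N_0\to1/(6\pi^2)$ and $s^2\|\mathcal B_0\|_2^2\to1/(24\pi^2)$. The second claim follows. ∎

## 5. Large Order Limit of the Higher Tracy–Widom Distributions

Put $q=p+1$. With the conventions of [AK],
$$\mathrm{Ai}_p(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-i(u^q/q+xu)}du,\qquad F_p(s)=\det(1-\mathcal Q_{p,s})_{L^2(0,\infty)},$$
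where
$$\mathcal Q_{p,s}(x,y)=\int_s^\infty\mathrm{Ai}_p(x+z)\mathrm{Ai}_p(y+z)\,dz .$$
The operator $\mathcal Q_{p,s}$ is the square of the Hankel operator with kernel $\mathrm{Ai}_p(x+y+s)$. The latter is a contraction, since the Fourier transform of $\mathrm{Ai}_p$ has modulus one.

In this section $H$ is the operator of Section 4 for $\tau=\infty$. We put $\sigma_p=q^{1-1/q}$, so that $\sigma_p\sim p$.

**Theorem 5.1.** There are constants $C,s_0>0$ and a sequence $\epsilon_p\to0$ such that, for all large even $p$,
$$\big|\log F_p(s)-\log G_\infty(s/\sigma_p)\big|\le C/s+\epsilon_p\qquad(s\ge s_0).\tag{5.1}$$
For every $s\in\mathbb R$, we have $F_p(ps)\to G_\infty(s)$ and $p^{1/18}F_p(s)\to\kappa(s)\in(0,\infty)$. Moreover, $\kappa(s)\sim C_\infty s^{1/18}$ as $s\to\infty$.

**Lemma 5.2.**

(a) $\mathrm{Ai}_p(x)\to\sin x/(\pi x)$ in $L^2(s,\infty)$ for every $s\in\mathbb R$.

(b) For $x>0$ we can write $\sigma_p\mathrm{Ai}_p(\sigma_px)=2\operatorname{Re}\big(e^{-iqx}A^{(p)}(x)\big)$, where
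$$|A^{(p)}(x)|\le C/x,\qquad |\partial_xA^{(p)}(x)|\le C/x^2$$
uniformly in $p$. The operator $H^{(p)}$ on $L^2(0,\infty)$ with kernel $A^{(p)}(x+z)$ satisfies $\|H^{(p)}-H\|_1\to0$.

*Proof.* Rotate the contour to the ray $\arg u=-\pi/(2q)$. Parametrise it by $\zeta(y)=(-iqy)^{1/q}$, $y>0$, and integrate by parts. We obtain
$$\mathrm{Ai}_p(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-y}\,\frac{i(e^{-ix\zeta(y)}-1)}x\,dy .$$
Here $\zeta(y)\to1$, $\operatorname{Im}\zeta\le0$ and $|\zeta(y)|\le2(1+y^{1/3})$. This gives pointwise convergence and the bound $C_s/(1+|x|)$ on $(s,\infty)$, which proves (a).

For (b), put $\eta(y)=q((-iy)^{1/q}-1)$, so that $\sigma_p\zeta=q+\eta$. The asserted representation holds with
$$A^{(p)}(x)=\frac{ig_p(x)}{2\pi x},\qquad g_p(x)=\int_0^\infty e^{-y-ix\eta(y)}dy .$$
We have
$$\eta\to\log y-\frac{i\pi}2,\qquad |\eta|\le(|\log y|+2)(1+y),\qquad \operatorname{Im}\eta\le-y^{1/q}.$$
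The last inequality gives $|e^{-ix\eta}|\le C(1+x)^{-2}(1+y^{-2/3})$ for $x\ge0$.

Hence $g_p,g_p',g_p''$ are uniformly $O((1+x)^{-2})$. They converge locally uniformly on $[0,\infty)$ to $g(x)=\Gamma(1-ix)e^{-\pi x/2}$ and its derivatives. This proves the two bounds.

Finally, $A_\infty=ig/(2\pi x)$ and $g_p(0)=g(0)=1$. So $d=A^{(p)}-A_\infty$ tends to zero in $C^1$ on compact subsets of $[0,\infty)$, and $d,d'=O(x^{-3})$ at infinity, uniformly in $p$. Now apply (A.4). ∎

*Proof of Theorem 5.1.* There are two steps.

*Step 1: separating the two oscillations.* Let $s>0$ and $\delta=s/(2\sigma_p)$. Let $X$ be the trace class operator on $L^2(\delta,\infty)$ with kernel $e^{-iq(x+y)}A^{(p)}(x+y)$. By translation and dilation, $\mathcal Q_{p,s}$ is unitarily equivalent to $(X+X^*)^2$. By (4.4) and Lemma 5.2, $\|X\|$ is bounded away from $1$, uniformly in $s$ and in large $p$.

Put $k_z=A^{(p)}(\cdot+z)$. Then $\|k_z\|\le Cz^{-1/2}$ and $\|\partial_zk_z\|\le Cz^{-3/2}$. Up to unitary factors,
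$$X^2=\int_\delta^\infty e^{-2iqz}\,k_z\otimes k_z\,dz .$$
One integration by parts gives
$$\|X^2\|_1\le\frac C{q\delta}\le\frac{2C}s.\tag{5.2}$$

For either sign, we have the identity
$$(1\pm X)\big(1\mp(X+X^*)\big)(1\pm X^*)=1-XX^*-X^2(1\pm X^*)-(1\pm X)X^{*2}.\tag{5.3}$$
Take determinants and multiply over the two signs. By (5.2), for $s\ge s_0$ with $s_0$ large,
$$|\det(1-X^2)|^2F_p(s)=\det(1-XX^*)^2\big(1+O(1/s)\big).$$
The first factor on the left is also $1+O(1/s)$.

The operator $XX^*$ is unitarily equivalent to $H^{(p)}_\delta H_\delta^{(p)*}$. By Lemma 5.2 and (4.4), replacing $H^{(p)}$ by $H$ changes the determinant by a factor $1+o(1)$, uniformly in $\delta$. Since $\det(1-H_\delta H_\delta^*)^2=G_\infty(2\delta)$, we obtain (5.1).

The limit $F_p(ps)\to G_\infty(s)$ follows for $s>0$. It extends to $s\le0$ by monotonicity and Theorem 4.1.

The right-hand side of (5.3) has a uniformly bounded inverse for $s\ge s_0$ and large $p$. Hence also
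$$\|(1-\mathcal Q_{p,s})^{-1}\|\le C\qquad(s\ge s_0).\tag{5.4}$$

*Step 2: fixed $s$.* Fix $s\in\mathbb R$ and $s'>\max(s,s_0)$. Then
$$\frac{F_p(s)}{F_p(s')}=\det\Big(1-(1-\mathcal Q_{p,s'})^{-1}(\mathcal Q_{p,s}-\mathcal Q_{p,s'})\Big).\tag{5.5}$$
Define $\mathcal Q_{\infty,s}$ with $\sin x/(\pi x)$ in place of $\mathrm{Ai}_p$.

By Lemma 5.2(a) and Young's inequality on $L^1\cap L^2$, the Hankel contractions converge strongly. By (5.4), so do the inverses in (5.5).

The difference $\mathcal Q_{p,s}-\mathcal Q_{p,s'}$ equals $YY^*$, where $Y$ has kernel $\mathrm{Ai}_p(x+z)$ on $(0,\infty)\times(s,s')$. As $Y$ converges in Hilbert–Schmidt norm, this difference converges in trace norm. Thus (5.5) has a limit.

The limit vanishes only if $\mathcal Q_{\infty,s}f=f$ for some $f\ne0$. Convolution with $\sin x/(\pi x)$ would then preserve the norm of $f$, so $f$ would have Fourier support in $[-1,1]$. Such a function is entire and cannot vanish on a half-line. The limit of (5.5) is therefore positive.

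By (5.1) and Theorem 4.1, all limit points of $\log(p^{1/18}F_p(s'))$ lie within $C/s'$ of $\log(C_\infty s'^{1/18})$. Consequently, $\log(p^{1/18}F_p(s))$ is bounded for large $p$, and its upper and lower limits differ by at most $2C/s'$. Letting $s'\to\infty$ proves that $\kappa(s)$ exists and is positive. The same estimate gives $\kappa(s)\sim C_\infty s^{1/18}$. ∎

## Appendix A. Limiting Wave Functions

### Explicit formulae

For $\tau=\infty$, insert the factor $e^{\epsilon(v-e^v)}$ in the definition of $A_\infty$. This factor is at most $1$ and tends to $1$ as $\epsilon\downarrow0$. The integral becomes $\Gamma(\epsilon-ix)(i+\epsilon)^{ix-\epsilon}/(2\pi)$. Hence
$$A_\infty(x)=\frac1{2\pi}\Gamma(-ix)e^{-\pi x/2},\qquad x>0.\tag{A.1}$$

For $\tau<\infty$, the function $e^{-i\Psi_\tau(v)}-e^{-i|v|}$ is continuous. It is smooth on each closed half-line, where it decays rapidly with all its derivatives. Computing the transform of $e^{-i|v|}$ directly, we find
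$$A_\tau(x)=\frac i{2\pi}\left(\frac1{x-1+i0}-\frac1{x+1-i0}\right)+a_\tau(x).\tag{A.2}$$
Here $a_0=0$, and $a_\tau$ is smooth on $\mathbb R$ with $a_\tau,a_\tau'=O((1+|x|)^{-2})$.

### Trace estimates

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. We use two standard facts [Si].

- The determinant $\det(1-X)$ is Lipschitz on $\|\cdot\|_1$-bounded sets. The regularised determinant $\det_2(1-X)=\det((1-X)e^X)$ is Lipschitz on $\|\cdot\|_2$-bounded sets.
- If $S_n\to0$ strongly and $\|X\|_j<\infty$, then $\|S_nX\|_j\to0$, for $j=1,2$.

Let $z\mapsto k_z$ be a $C^1$ map from $[0,1]$ to a Hilbert space, and let $Xf=\int_0^1k_zf(z)\,dz$. The identity
$$Xf=k_0\int_0^1f+\int_0^1\partial_uk_u\Big(\int_u^1f\Big)du$$
expresses $X$ through operators of rank one. Therefore
$$\|X\|_1\le\|k_0\|+\int_0^1\|\partial_zk_z\|\,dz.\tag{A.3}$$
Summing over unit intervals, the operator $X$ on $L^2(0,\infty)$ with kernel $a(x+z)$ satisfies
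$$\|X\|_1\le C\sup_{x\ge0}(1+x)^2\big(|a(x)|+|a'(x)|\big).\tag{A.4}$$

### The limiting kernels

For $f(z)=\int\hat f(v)e^{izv}dv$, put
$$(\mathcal Uf)(x)=\int\hat f(v)e^{-i\Psi_\tau(v)-ixv}dv .$$
This is a unitary operator on $L^2(\mathbb R)$ with distributional kernel $A_\tau(x+z)$. Let $(\mathcal Rf)(x)=f(-x)$ if $\tau<\infty$, and let $\mathcal R=0$ if $\tau=\infty$. The operators of the introduction are
$$\mathcal N_\tau=\mathcal U\mathbf 1_{(0,\infty)}\mathcal U^*,\qquad \mathcal B_\tau=\mathcal N_\tau\mathcal R .$$

By (A.1), (A.2) and (A.4), the operator $\mathbf 1_{(s,\infty)}\mathcal U\mathbf 1_{(0,\infty)}$ is trace class for $s>b$. Hence $G_\tau$ and $G_\tau^\circ$ are well defined and continuous on $(b,\infty)$, and tend to $1$ at infinity.

For $\tau<\infty$, the function $\Psi_\tau$ is even, so $\mathcal U$ commutes with $\mathcal R$. It follows that $\mathcal R\mathcal N_\tau\mathcal R=1-\mathcal N_\tau$ and $\mathcal B_\tau+\mathcal B_\tau^*=\mathcal R$. In particular, the compression of $\mathcal B_\tau$ to $(1,\infty)$ is skew-adjoint.
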